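\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\on}[1]{\mathit{on}(#1)}
\newcommand{\sel}[1]{\mathit{sel}(#1)}
\newcommand{\reached}[1]{\mathit{reached}(#1)}

\begin{document}

\title{How Many Atoms Replace Well-Founded Negation? \\
Tight Bounds under Size-Bounded Clause Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A native ASP solver notices in linear time that a required atom has lost all its derivations. We determine how many atoms a CNF encoding needs before a SAT solver can notice this in polynomial time, if the solver may search freely and learn any number of clauses of at most $w$ literals.
For every fixed $w$ and programs with $m$ rules, the threshold lies at $m^{1+1/w}$ atoms. A constant multiple of this number suffices.
With $m^{1+1/w-\varepsilon}$ atoms and polynomially many clauses, every encoding of reachability in certain explicit graphs needs $m^{\Omega(\log m)}$ resolution steps, and this is optimal.
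For certain programs with two recursive body atoms per rule, it needs $2^{m^{\delta}}$ steps for some $\delta>0$, even if the solver may also hold $m^{\delta}$ longer clauses.
Nothing is assumed about the meaning of the auxiliary atoms. The lower bounds fail if learning is unrestricted.
\end{abstract}

\section{Introduction}
Recursion in a logic program can be left to an ASP solver, or it can be compiled into clauses for a SAT solver. The ASP solver applies well-founded negation (WFN) to falsify atoms that can no longer be derived. The SAT solver has to reach the same conclusion from auxiliary atoms, such as level rankings~\cite{bede94,jani11}.
Drescher and Walsh~\cite{drwa13} set out to show that compilation comes at a super-polynomial price already for reachability. Their argument joined the monotone circuit characterisation of unit propagation (UP)~\cite{bekanawa09} with the formula size bound of Karchmer and Wigderson~\cite{kawi90}. They withdrew the claim, because reachability does have small monotone circuits.
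But the encodings obtained from such circuits are large, and practical translations are kept close to linear size. SAT solvers also do more than UP: they search, and they learn clauses. The question remains whether search and learning make up for a small encoding.

We answer this question for size-bounded learning~\cite{dechter90,bami96}, where the solver may store every clause of at most $w$ literals that it derives. Let $m$ be the number of rules, and fix $w$ and $\varepsilon>0$.
With $O(m^{1+1/w})$ atoms, polynomially many resolution steps suffice.
Our main result is that with $m^{1+1/w-\varepsilon}$ atoms they do not, for \emph{any} encoding with at most $2^{m^\delta}$ clauses, where $\delta>0$ depends on $w$ and $\varepsilon$.
There are graphs on which reachability then takes $m^{\Omega(\log m)}$ steps. Thus a bound of the Karchmer--Wigderson order does hold below the threshold, and it holds against search. We also show that it is optimal.
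There are programs with two recursive body atoms per rule that take $2^{m^\delta}$ steps, even when up to $m^\delta$ long clauses may be held as well.
In both cases UP and WFN find the conflict without search.

The main difficulty is that $N$ atoms give rise to about $N^w$ short clauses, and we know nothing about what they express. Our main tool is a gap lemma. It restricts the encoding to a family of its models on which every short conjunction is either impossible or fairly likely. This stays true after the solver has branched, and after a few local configurations have been excluded. On such a family, short clauses cannot trace a derivation step by step, and we force the solver to play a query game instead.

\section{Preliminaries}
A \emph{system} $\Gamma=(V,E,s,t)$ has a set $V$ of vertices, distinct vertices $s,t\in V$, and a set $E$ of $m$ \emph{rules}. Each rule has a \emph{head} and one or two \emph{tails} in $V$, and each vertex occurs in some rule. A set of rules \emph{derives} $s$, and it derives the head of any of its rules whose tails it derives. If all rules have one tail, then $\Gamma$ is a directed graph and derivability is reachability.

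The logic program of $\Gamma$ has the fact $\reached{s}$ and, for each $e\in E$ with head $v$ and tails $u_1,u_2$ (or just $u_1$), the rule
\[
\reached{v}\leftarrow \on{e},\ \reached{u_1},\ \reached{u_2}.
\]
The atoms $\on{e}$ are chosen freely, and $\reached{t}$ is assigned true. For graphs, this is the reachability program of~\cite{drwa13} with one start node and one required node.

A \emph{cut} is a set $F\subseteq E$ such that $E\setminus F$ does not derive $t$. Suppose that $\on{e}$ is false for all $e\in F$. Then UP falsifies the bodies of these rules, and the atoms $\reached{v}$ of underivable vertices form an unfounded set. Hence WFN produces a conflict in linear time.

An \emph{encoding} of $\Gamma$ is a CNF $\varphi$ over the atoms $\on{e}$ and any further atoms. We require that an assignment to the atoms $\on{e}$ extends to a model of $\varphi$ if and only if the rules switched on derive $t$. For a cut $F$, adding the unit clauses $\neg\on{e}$, $e\in F$, gives an unsatisfiable formula $\varphi_F$.

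Fix $w\geq 1$. A clause is \emph{short} if it has at most $w$ literals, and \emph{long} otherwise. A \emph{refutation} of length $L$ is a sequence of $L$ clauses, each an input clause or a resolvent of two earlier ones, of which exactly the last is empty.
It is \emph{$w$-bounded} if every long resolvent is used as a premise at most once. This models backtracking search by a solver that stores only short clauses. Tree-like refutations are $w$-bounded for every $w$.
A refutation \emph{holds at most $M$ long clauses} if, for every $i$, at most $M$ long resolvents among its first $i$ clauses are used after step $i$.
Neither notion limits the use of input clauses or short clauses.

We treat both notions through one kind of tree. A \emph{search tree} for a CNF $\psi$ is a binary tree in which each inner node asks whether some non-empty short clause is true. A literal is \emph{false on a path} if it occurs in a clause answered false, or if its complement is a unit clause answered true. At each leaf there must be a clause, either from $\psi$ or answered true on the path, all of whose literals are false on the path. Logarithms are to base 2.

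\begin{lemma}\label{lem:tree}
Let $\psi$ be a CNF over $N$ atoms with a refutation of length $L$. If the refutation is $w$-bounded, then $\psi$ has a search tree with at most $2L+1$ leaves. If it holds at most $M$ long clauses, then $\psi$ has a search tree with at most $2L(2N+1)^{M(\log L+2)}$ leaves.
\end{lemma}
\begin{proof}
Ask the non-empty short resolvents in order until one, say the $j$-th clause $C_j$ of the refutation, is false. If none is, let $j=L$.

In the first case, ask the pivot of $C_j$ and move to a premise whose literals are all false. Continue until an input clause or a short resolvent is met, which gives a leaf. Each resolution step occurs at most once in these descents, so the tree has at most $2L$ inner nodes.

In the second case, call $i$ \emph{good} if every long clause held after step $i$ has a true literal. To test this, ask the literals of each such clause until one is true, never repeating a question. A test has at most $(2N+1)^M$ outcomes, and $0$ is good. If $j-1$ is good, let $i=j$. Otherwise, binary search finds $i<j$ such that $i-1$ is good and $i$ is not. Either way, $C_i$ is a resolvent whose literals are all false. Asking its pivot falsifies a premise. This premise is an input clause, or was answered true, or contains a literal answered true. In each case we are at a leaf.
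\qed\end{proof}

We will need the skew set-pair inequality of Frankl~\cite{frankl82}. Let $P_1,\dots,P_j$ be sets of size at most $a$, and $Q_1,\dots,Q_j$ sets of size at most $b$. Then
\begin{equation}\label{eq:frankl}
\begin{array}{l}
P_i\cap Q_i=\emptyset\text{ for all } i,\text{ and}\\
P_i\cap Q_{i'}\neq\emptyset\text{ for all } i<i'
\end{array}
\quad\Longrightarrow\quad j\leq\binom{a+b}{a}.
\end{equation}

\section{Systems with Many Long Derivations}\label{sec:systems}
Fix $0<\varepsilon<1/w$, and put $k=\lceil 9/\varepsilon\rceil$ and $c=6000wk^4$. Throughout, $d$ is a sufficiently large integer, and implied constants depend only on $w$ and $\varepsilon$. Define
\begin{align*}
n&=d^k, & R&=d^{k-1}-1, & \rho&=d^{1/20},\\
r&=\lfloor d^{1/(20c^2)}\rfloor, & B&=\lfloor r^{1/4}\rfloor, & p&=\rho^4/n,\\
\nu&=(r+1)^c, & \kappa&=(\nu+1)^c, & q&=d^{-1/(20k)}.
\end{align*}
Thus $B\ll r\ll\nu\ll\kappa=O(d^{1/20})$ all grow like small powers of $d$.

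\begin{definition}
A \emph{pattern} $H$ is a directed graph on at most $B$ \emph{hubs}, with in- and out-degree at most two. The hubs lie in layers $0,1,\dots$, and each arc goes from one layer to the next. The only hub without predecessor is $\sigma$, in layer $0$, and it has one outgoing arc, the \emph{first arc}. A hub $\tau$ in layer at least $4$ has no outgoing arc and one incoming arc, the \emph{last arc}. All other hubs are \emph{inner}.
\end{definition}

We build a system $\Gamma_H$ whose derivations can pass $R$ times through $H$. The passes are called \emph{blocks}.
List the words in $\mathbb{Z}_d^k$ whose letters sum to zero in lexicographic order, as $\mathit{name}_0,\dots,\mathit{name}_R$.
A \emph{coordinate} is a pair $(b,h)$ of a block $1\leq b\leq R$ and an inner hub. A \emph{trace} $x$ assigns a word $x_{b,h}\in\mathbb{Z}_d^k$ to each coordinate. We also put $x_{b,\sigma}=\mathit{name}_{b-1}$ and $x_{b,\tau}=\mathit{name}_b$.
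There are two kinds of \emph{positions}.
\begin{enumerate}
\item Each inner hub $h$ is a position. Its word in block $b$ is $x_{b,h}$, its \emph{scope} is $\{h\}$, and its \emph{owner} is $h$.
\item Each pair $(a,i)$ of an arc $a=(h',h)$ and $1\leq i<k$ is a position. Its word in block $b$ has the first $i$ letters of $x_{b,h}$, followed by the last $k-i$ letters of $x_{b,h'}$. Its scope is the set of inner hubs among $h',h$, and its owner is $h'$.
\end{enumerate}
There are $g\leq 2kB$ positions. Those that are not on the first or last arc are \emph{interior}. The \emph{star} of an inner hub consists of the at most $4k$ positions whose scope contains it.

In block $b$, the trace $x$ \emph{places} at each position the vertex (position, word). It also places the \emph{landmark} vertices $b-1$ at $\sigma$ and $b$ at $\tau$. For each arc $a=(h',h)$, it \emph{uses} one-tailed rules along the vertices at $h',(a,1),\dots,(a,k-1)$. For each hub $h\neq\sigma$, it uses one rule whose head is at $h$ and whose tails are at $(a,k-1)$, for the arcs $a$ entering $h$.

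The system $\Gamma_H$ consists of all rules used by some trace, with the landmarks $s=0$ and $t=R$. The rules used by any one trace derive $t$. If $H$ is a path, then $\Gamma_H$ is a graph. Each vertex is the head of at most $d^2$ rules, so $n\leq m\leq nd^3$ and
\begin{equation}\label{eq:atoms}
m^{1+1/w-\varepsilon}\leq n^{1+1/w}/d^3 .
\end{equation}
Until the end of Section~\ref{sec:hide}, \emph{vertex} means a vertex other than a landmark. A vertex inherits the scope and owner of its position. It does not record the block in which it is placed.

\begin{example}
Let $k=3$, $x_{b,h'}=012$ and $x_{b,h}=345$ for an arc $(h',h)$. The derivation runs through the words $012$, $312$, $342$, $345$. Thus neighbouring hubs carry unrelated words, although each rule changes only one letter of each tail.
\end{example}

\begin{lemma}\label{lem:uniform}
For a uniformly random trace and any vertex $v$, we have $\sum_b\Pr[v\text{ is placed in }b]\leq 1/d$. With probability at least $2^{-2gR/d}$, no vertex is placed in two blocks.
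\end{lemma}
\begin{proof}
An interior vertex has probability $1/n$ in each block. A vertex at index $i$ of the first arc has probability $d^{-i}$ in at most $d^{i-1}$ blocks, and probability zero elsewhere. On the last arc, the figures are $d^{i-k}$ and $d^{k-i-1}$. Now choose the blocks in turn. By the same counts, a position repeats a vertex of an earlier block with probability at most $1/d$. Finally, $(1-g/d)^R\geq 2^{-2gR/d}$.
\qed\end{proof}

We call a trace \emph{simple} if it places no vertex in two blocks.

\begin{definition}
A \emph{world} $(X,J)$ is a non-empty set $X$ of simple traces that agree on the set $J$ of coordinates. It is \emph{$\theta$-dense} if $\Pr_{x\in X}[x_I=a]\leq(\theta/n)^{|I|}$ for all sets $I$ of coordinates outside $J$ and all $a$. It is \emph{tame} if it is $\rho^3$-dense and at most $B$ blocks have some but not all of their coordinates in $J$.
A vertex is \emph{determined} if the traces in $X$ place it in a block $b$ such that $(b,h)\in J$ for all $h$ in its scope.
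\end{definition}

Density is restored by a standard argument~\cite{golomewazu16,gopiwa20}.

\begin{lemma}\label{lem:restore}
Let $(X,J)$ be a world, $\theta\geq1$ and $\emptyset\neq P\subseteq X$. There are $I$ disjoint from $J$ and $a$ such that, for $P'=\{x\in P\mid x_I=a\}$, the world $(P',J\cup I)$ is $\theta$-dense and $|P'|\geq(\theta/n)^{|I|}|P|$. If $(X,J)$ is $\rho^2$-dense, $\theta=\rho^3$ and $|P|\geq |X|/n^2$, then $|I|\leq 40k$.
\end{lemma}
\begin{proof}
Take a maximal $I$ for which some $a$ meets the size bound. A failure of density would allow us to extend $I$. Under the further assumptions, $(\rho^3/n)^{|I|}/n^2\leq(\rho^2/n)^{|I|}$, that is, $\rho^{|I|}\leq n^2=\rho^{40k}$.
\qed\end{proof}

In the latter situation, we call $(P',J\cup I)$ a \emph{piece} of $P$. It has at most $160k^2$ newly determined vertices.

We describe a trace locally by two kinds of \emph{facts}. A \emph{pin} $(v,b)$ says that $v$ is placed in block $b$. A \emph{group} is a set of one, two or three vertices whose positions lie in a common star. It says that some block contains them all. A fact is \emph{settled} in a world if it holds for all its traces.

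\begin{lemma}\label{lem:tame}
For a uniformly random trace of a tame world, the following hold.
\begin{enumerate}
\item An undetermined vertex is placed with probability at most $d^{-1/2}$. Any $j\leq 4kB$ undetermined vertices are all placed with probability at most $q^j$.
\item All vertices of a settled fact are determined. An unsettled fact holds with probability at most $d^{-1/2}$. Any $c$ distinct unsettled facts all hold with probability at most $n^{-2w-2}$.
\item A tame piece has at most $c$ newly settled facts.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $v$ be undetermined. Let $\pi(v,b)$ be the probability that $v$ is placed in $b$ when the coordinates outside $J$ are uniform. Lemma~\ref{lem:uniform} covers the blocks in which no hub in the scope of $v$ is fixed. At most $B$ further blocks contribute, each at most $1/d$. Hence $\sum_b\rho^6\pi(v,b)\leq\rho^6(B+1)/d\leq d^{-1/2}$. A placement depends on at most two coordinates, so density gives the first claim.

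Now place $j$ undetermined vertices in blocks. Each placement shares a free coordinate with at most $8k$ placements, itself included. So a maximal subfamily with pairwise disjoint free coordinates has at least $j/(8k)$ members, and every other vertex shares its block with a member. Sum over the subfamily, the blocks of its members, and the blocks of the other vertices. This gives at most $2^j d^{-j/(16k)}j^j\leq q^j$.

(2) Traces are simple, so a fact whose vertices are all determined is constant on the world. Any other fact has probability at most $d^{-1/2}$ by (1). In a simple trace, a vertex occurs in at most $1+2(4k)^2\leq 33k^2$ true facts. So if $c$ unsettled facts hold together somewhere in the world, they have at least $c/(33k^2)$ undetermined vertices. Finally, $q^{c/(33k^2)}\leq n^{-9w}$.

(3) A newly settled fact contains a newly determined vertex, and $160k^2\cdot 33k^2\leq c$.
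\qed\end{proof}

\section{A Gap for Short Conjunctions}\label{sec:gap}
Fix an encoding $\varphi$ of $\Gamma_H$ with $N\leq m^{1+1/w-\varepsilon}$ atoms. For each trace, fix one model of $\varphi$ that switches on exactly the rules it uses. In this way every literal becomes a property of traces. A \emph{conjunction} is a non-empty set of at most $w$ literals. For a conjunction $A$ and a set $Y$ of facts, write
\[
X[A,Y]=\{x\in X\mid x\text{ satisfies all of }A\text{ and no fact in }Y\}.
\]
A \emph{base} is a $4$-dense world $(X_0,J_0)$ in which $J_0$ consists of all coordinates of some blocks. These blocks are \emph{closed}, and the others are \emph{open}.

\begin{lemma}[Gap Lemma]\label{lem:gap}
There is a base $(X_0,J_0)$ with at least one open block and the following property. Let $(X,J)$ be a $\rho^2$-dense world with $X\subseteq X_0$, $J\supseteq J_0$, $|X|\geq n^{-B}|X_0|$ and $|J\setminus J_0|\leq B/2$. Then there is $X'\subseteq X$ with $|X'|\geq|X|/2$ such that, for every conjunction $A$ and every set $Y$ of at most $\nu$ facts,
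\[
X'[A,Y]=\emptyset\qquad\text{or}\qquad|X'[A,Y]|>\nu p\,|X|.
\]
\end{lemma}

\begin{example}
Write each word $x_{b,h}$ as $w$ digits, and give each value of each digit its own atom. This takes roughly $Rn^{1/w}$ atoms per hub. Every trace then satisfies a conjunction of probability about $1/n$, and there is no gap. The lemma says that no encoding achieves this effect with substantially fewer atoms.
\end{example}

\begin{proof}
We delete the sets $X[A,Y]$ that are too small, and record the deletions in a ledger. If many recorded conjunctions have common literals, we make these literals true and shorten the conjunctions. Both operations raise the value of the ledger, which is bounded.

\emph{Ledgers.}
Let $z=\lfloor(\nu p)^{-1/w}\rfloor\geq n^{1/w}/d$. An \emph{entry} $(A,Y,T)$ consists of a conjunction $A$ and disjoint sets of facts with $|Y|\leq\nu$ and $|T|\leq c$. Its \emph{weight} is $(16z)^{-|A|}$. Given a sequence of entries, a conjunction $A_0$ and $j>|A_0|$, let $\deg(A_0,j)$ count the entries with $A\supset A_0$ and $|A|=j$. The sequence is a \emph{ledger} for a set $X$ of traces if
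\begin{itemize}
\item[(L1)] $X[A,Y]=\emptyset$ for each entry $(A,Y,T)$;
\item[(L2)] for each entry $(A,Y,T)$, the set $T$ meets $Y'$ whenever $(A',Y',T')$ is an entry with $A'\subsetneq A$, or an earlier entry with $A'=A$;
\item[(L3)] $\deg(A_0,j)\leq 2z^{j-|A_0|}$ for all $A_0$ and $j>|A_0|$.
\end{itemize}
By (L2) and~\eqref{eq:frankl}, at most $\binom{\nu+c}{c}\leq\kappa$ entries have the same conjunction. With (L3), the total weight is at most
\[
2N\Bigl(\frac{\kappa}{16z}+\sum_{j\geq2}\frac{2z^{j-1}}{(16z)^{j}}\Bigr)\leq\frac{N\kappa}{z}.
\]
The \emph{value at $x$} is the total weight of the entries for which $x$ satisfies no fact in $Y$. The \emph{value} of the ledger is the minimum of this over $x\in X$.

To \emph{insert} an entry, remove all entries with strictly larger conjunctions, and then append it. By (L3), the removed weight is less than a quarter of the inserted weight.
Suppose we insert entries of total weight $W$, whose sets $Y$ contain only facts that are unsettled in some tame world. A random trace of that world satisfies a fact in a given $Y$ with probability at most $\nu d^{-1/2}\leq1/16$. By Markov's inequality,
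\begin{equation}\label{eq:gain}
\text{the value rises by at least $W/2$ at three quarters of the traces of that world.}
\end{equation}

\emph{Choice of the base.}
Let $X$ be a non-empty set of simple traces that agree on a set $\mathcal{C}$ of blocks, and let $f$ count the coordinates of the other blocks. Define the \emph{cost} as $\log(n^f/|X|)+|\mathcal{C}|$, which is at least $|\mathcal{C}|$.
Such a set contains a base of no greater cost. Indeed, suppose that $x_I=a$ violates $4$-density. Restrict to $x_I=a$, and then to the most frequent values of the other coordinates in the blocks met by $I$. Add these blocks to $\mathcal{C}$. The first term of the cost falls by at least $2|I|$, and the second rises by at most $|I|$. Repeat as needed.

Put $G=16^{-w}/\kappa$ and $\lambda=9B\log n/G$. Among all bases with a ledger, choose one, $(X_0,J_0)$, that minimises $\text{cost}-\lambda\cdot\text{value}$. By Lemma~\ref{lem:uniform}, the minimum is at most $2gR/d$. So by~\eqref{eq:atoms}, the number of closed blocks is at most
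\[
2gR/d+\lambda N\kappa/z=2gR/d+O(B\kappa^2\log n)\cdot n/d^2<R.
\]
Passing to a subset of relative size at least $n^{-2B}$ adds at most $2B\log n<\lambda G/4$ to the cost. Passing on to a base neither raises the cost nor lowers the value. Hence minimality gives:
\begin{equation}\label{eq:minimal}
\begin{array}{l}
\text{no subset of $X_0$ of size at least $n^{-2B}|X_0|$ has a ledger}\\
\text{whose value exceeds that of the chosen one by $G/4$ or more.}
\end{array}
\end{equation}

\emph{The procedure.}
Let $(X,J)$ be as in the statement. This world and its pieces are tame. Start from the chosen ledger, and drop the entries whose $Y$ contains a fact settled in $X$. This does not change the value at any $x\in X$. Put $Z=X$.

Call an entry $(A,Y,T)$ \emph{payable} if $Y$ contains no settled fact, $T$ meets $Y'$ for every current entry $(A',Y',T')$ with $A'\subseteq A$, and $|Z[A,Y]|\leq2\nu p|X|$. To \emph{pay} it, insert it and delete $Z[A,Y]$ from $Z$. Call $(A_0,j)$ \emph{full} if $\deg(A_0,j)\geq z^{j-|A_0|}$. Repeat the following while the total weight paid is below $G$.
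\begin{enumerate}
\item If no pair is full, pay a payable entry. If there is none, stop.
\item Otherwise, take a full pair $(A_0,j)$ with $j$ least and, subject to this, $A_0$ maximal. Look for an entry $(A,Y,T)$ counted by $\deg(A_0,j)$ such that $(A_0,Y,T)$ is payable, and pay the latter. If there is none, stop.
\end{enumerate}
Payments preserve (L1) for $Z$, and (L2). They preserve (L3) because they raise only degrees that are not full. There are at most $z^w/\kappa+1$ payments, so $|Z|\geq\frac34|X|$ throughout. If the weight paid reached $G$, then~\eqref{eq:gain} would contradict~\eqref{eq:minimal}. So the procedure stops in one of its two steps.

\emph{It does not stop in step 2.}
Suppose it does, and put $i=j-|A_0|$. Let $(A,Y,T)$ be one of the at least $z^i$ counted entries. By (L2), the entry $(A_0,Y,T)$ meets all conditions for being payable, except possibly the size condition. Hence $|Z[A_0,Y]|>2\nu p|X|$. Take a piece of $Z[A_0,Y]$, and let $Q(Y)$ be its set of newly settled facts. Then $|Q(Y)|\leq c$ and $Q(Y)\cap Y=\emptyset$.

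Choose sets $Y_1,Y_2,\dots$ from the counted entries for as long as possible, each meeting $Q(Y_l)$ for all earlier $l$. By~\eqref{eq:frankl}, this ends after at most $\kappa$ choices. Then every counted $Y$ misses some $Q(Y_l)$. So there is one piece $P$ such that, for at least $z^i/\kappa$ counted entries $(A,Y,T)$, no fact of $Y$ is settled in $P$. Insert the entries $(A\setminus A_0,Y,T)$ for these, in their original order.

The result is a ledger for $P$. Condition (L1) holds because $A_0$ is true on $P$. Condition (L2) is inherited from the original entries. For (L3), let $A_1$ be a conjunction with $|A_1|<i$. The old degree of $(A_1,i)$ is below $z^{i-|A_1|}$, since $i<j$. It rises only if $A_1$ is disjoint from $A_0$. In that case it rises by at most $\deg(A_0\cup A_1,j)$, which is below $z^{i-|A_1|}$ by the maximality of $A_0$.

The inserted weight is at least $16^{-i}/\kappa\geq G$. The earlier payments lowered the value at any trace by less than $G/4$. By~\eqref{eq:gain}, the value has risen by at least $G/4$ on three quarters of $P$. Since $|P|\geq n^{-40k-2}|X|$, this contradicts~\eqref{eq:minimal}.

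\emph{The gap.}
So the procedure stops with no payable entry. For each conjunction $A$, grow a tree of sets of facts from the root $\emptyset$. Suppose that a node $T$ has fewer than $c$ facts and misses $Y'$ for some entry $(A',Y',T')$ with $A'\subseteq A$. Then choose one such entry, and give $T$ the children $T\cup\{y\}$, $y\in Y'$.
Obtain $X'$ from $Z$ by deleting each trace that satisfies all facts of a node of size $c$, in any of these trees. By Lemma~\ref{lem:tame}, at most $n^{2w}r^cn^{-2w-2}|X|\leq\nu p|X|$ traces are deleted. In particular, $|X'|\geq|X|/2$.

Let $x\in X'[A,Y]$ with $|Y|\leq\nu$. Then $Y$ contains no settled fact. By (L1), we can descend in the tree of $A$ along facts true of $x$. We end at a node $T$ with $|T|<c$ that meets $Y'$ for all entries with $A'\subseteq A$. It is disjoint from $Y$. As $(A,Y,T)$ is not payable, $|Z[A,Y]|>2\nu p|X|$. Therefore $|X'[A,Y]|>\nu p|X|$.
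\qed\end{proof}

\section{Hiding an Unfounded Set}\label{sec:hide}
We will colour the vertices and landmarks white or black, and cut every rule whose tails are white and whose head is black. If $s$ is white, the black atoms are unfounded. The difficulty of seeing this is measured by a query game on $H$.

\begin{definition}
A \emph{plan} is a partial colouring of the hubs. A \emph{violation} is a black hub other than $\sigma$ whose predecessors are all white. A plan is \emph{$0$-safe} if it has no violation. It is \emph{$(j+1)$-safe} if, for every hub, it has a $j$-safe extension that colours this hub.
An \emph{initial plan} gives one colour to $\sigma$, and one colour to both $\tau$ and its predecessor. The \emph{depth} $D$ of $H$ is the largest $j$ such that all four initial plans are $j$-safe.
\end{definition}

A total plan without violation, and any restriction of it, is $j$-safe for all $j$. So only the initial plan with $\sigma$ white and $\tau$ black limits the depth, and $D\leq B$. Put $\Lambda=\lfloor D/(120k)\rfloor$. This section proves the following.

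\begin{theorem}\label{thm:lift}
Let $H$ be a pattern, and let $\varphi$ be an encoding of $\Gamma_H$ with at most $m^{1+1/w-\varepsilon}$ atoms and at most $2^B$ clauses. There is a cut $F$ such that every search tree for $\varphi_F$ has at least $B^\Lambda$ leaves.
\end{theorem}

Take the base $(X_0,J_0)$ of Lemma~\ref{lem:gap}. A \emph{junction} is a maximal interval of landmarks joined by closed blocks. It may be a single landmark. Each open block lies between two junctions, and open blocks that share a junction are \emph{neighbours}. In a world $(X,J)$ with $J\supseteq J_0$, an open block is \emph{fresh} if it has no coordinate in $J$, and \emph{touched} otherwise.

\subsection{Moves}
We first describe the worlds that an adversary may visit. They do not depend on the colouring. The base has \emph{level} $0$. Each world $(X,J)$ of level $i\leq\Lambda$ will be $\rho$-dense and satisfy
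\begin{equation}\label{eq:level}
|X|\geq n^{-i}(\rho/n)^{|J\setminus J_0|}|X_0|.
\end{equation}
As the base is $4$-dense, this implies $(\rho/4)^{|J\setminus J_0|}\leq n^i$, and hence
\begin{equation}\label{eq:fixed}
|J\setminus J_0|\leq40ki\leq D/3.
\end{equation}
A move from level $i<\Lambda$ has three steps. All auxiliary choices are made by some fixed rule.

\paragraph{Step 1.}
Prescribe truth values for fewer than $B$ short clauses, such that the set $X_1\subseteq X$ of traces with these values has $|X_1|\geq|X|/B$. Then $(X_1,J)$ is $\rho^2$-dense. By~\eqref{eq:level} and~\eqref{eq:fixed}, Lemma~\ref{lem:gap} applies to it. Let $X_2\subseteq X_1$ be the resulting set.

\paragraph{Step 2.}
Choose a conjunction $A$. Call a set $T$ of unsettled facts \emph{weak} if there is a set $Y$ of at most $r$ unsettled facts, disjoint from $T$, such that at most $p|X_1|$ traces in $X_2[A,Y]$ satisfy $T$. Here, and in the rest of this step, settled and determined refer to $(X_1,J)$.
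Grow a tree from $\emptyset$, giving each weak node $T$ the children $T\cup\{y\}$, $y\in Y$. Take $Y=\emptyset$ whenever possible. By Lemma~\ref{lem:tame}, this is possible when $|T|=c$, so the tree has at most $\nu$ nodes. Its nodes that are not weak are the \emph{cores} of $A$. By construction,
\begin{equation}\label{eq:cores}
\text{at most $\nu p|X_1|$ traces in $X_2$ satisfy $A$ but no core of $A$.}
\end{equation}
Choose a core $T$, and let $S$ be its set of at most $3c$ undetermined vertices. Call $v\in S$ \emph{loose} if $T$ contains no pin for $v$. In a piece whose traces satisfy $T$, all of $S$ is determined. The blocks containing the loose vertices are the \emph{hosts} of the piece. Choose one of the pieces given by the next lemma.

\begin{lemma}\label{lem:pieces}
For each core $T$ of $A$ there are between $\Omega(r)$ and $r$ pieces, whose traces lie in $X_2$ and satisfy $A$ and $T$, such that:
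\begin{enumerate}
\item Outside $S$, their sets of newly determined vertices are disjoint.
\item All hosts are fresh, and no junction borders hosts of two different pieces.
\item Every group contained in $S$ that holds in a piece belongs to $T$.
\item If a host contains an interior loose vertex, then its loose vertices lie in one star, and none of its neighbours is a host of that piece.
\item In no piece does a junction have loose vertices both on the last arc of the open block before it and on the first arc of the open block after it.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be a loose vertex at index $i$ of the last arc, and $v$ one at index $j$ of the first arc. They can lie on the two sides of a junction only if the name of its first landmark has a certain prefix of length $i$, and the name of its last landmark has a certain suffix of length $k-j$. The landmarks with this prefix form an interval. All junctions that begin in this interval, except at most one, also end in it.
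If $j\leq i$, at most one name has both the prefix and the suffix. Then at most two junctions qualify, and we call them \emph{special}. If $j>i$, at most $2d^{j-i-1}$ qualify. Then a uniform trace puts $u$ and $v$ on the two sides of a junction with probability at most $2/(dn)$.

Call a trace \emph{crowded} if it places two loose vertices in fresh blocks in one of the following ways.
\begin{itemize}
\item They lie on the two sides of a junction as above, with $j>i$.
\item One of them is interior, their blocks are equal or neighbours, and their placements depend on disjoint coordinates.
\end{itemize}
For a given pair, the second way has uniform probability at most $3/(dn)$ by Lemma~\ref{lem:uniform}. Each placement of a pair depends on at most four coordinates. So the crowded traces form a fraction $O(\rho^8/(dn))\leq p/2$ of $X_1$.

Now find the pieces one at a time. Let $Y$ consist of
\begin{itemize}
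\item the groups $\{v\}$, for $v\notin S$ newly determined in an earlier piece;
\item the groups contained in $S$ that are not in $T$;
\item the pins of loose vertices to touched blocks, to blocks bordering a special junction, and to hosts of earlier pieces and their neighbours.
\end{itemize}
These facts are unsettled and not in $T$. After $l$ pieces there are $O(B+l)$ of them, so $|Y|\leq r$ for $\Omega(r)$ rounds. Since $T$ is not weak, at least $p|X_1|/2$ uncrowded traces in $X_2[A,Y]$ satisfy $T$. Take a piece of this set.

Only the claim about stars remains. In such a host, the scope of an interior loose vertex meets the scope of every loose vertex. The inner hubs on the first and the last arc are distinct and non-adjacent, so loose vertices occur on at most one of these arcs. Hence the scopes intersect pairwise. Each is a hub or an arc of the triangle-free graph $H$, so they have a common hub.
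\qed\end{proof}

\paragraph{Step 3.}
While at least half of the chosen piece remains, apply Lemma~\ref{lem:restore} with $\theta=\rho$ to the remainder, and remove the resulting \emph{part}. Choose one of the parts. It is a world of level $i+1$. It satisfies~\eqref{eq:level}, because apart from the factors $\rho/n$ the three steps lose at most a factor $4B/p\leq n$.

\medskip
Distinct parts come from distinct pairs $(I,a)$, with $|I|\leq B$. So there are $2^{O(B\log n)}$ moves from each world, and $2^{O(B^2\log n)}$ sequences of moves in total.

\subsection{A Good Colouring}
Choose a colouring $U$ as follows. Each junction gets a random colour, which is shared by its landmarks and by the vertices of its closed blocks. Every other vertex gets its own random colour. All these choices are uniform and independent.

A \emph{state} is a tame world that occurs in a move, together with a plan for each block. A closed block has the constant plan of its junction's colour. A fresh block has the initial plan given by the colours of its two junctions. Consider a touched block with $j$ coordinates in $J$. Its plan must extend that initial plan, colour these $j$ hubs and their predecessors, and be $(D-3j)$-safe. Thus the owner of a determined vertex is always coloured in its block.

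When further coordinates become fixed, we \emph{extend} the plans by a fixed rule. We colour at most three hubs per coordinate, and lose at most one unit of safety per hub. This is always possible, as $|J\setminus J_0|\leq40k\Lambda\leq D/3$ also holds for pieces taken below level $\Lambda$. We regard any such piece with extended plans as a state too.

A state is \emph{consistent} if each determined vertex has, under $U$, the colour that the plan of its block gives to its owner.

A pin $(v,b)$ is \emph{refuted} if the plan of $b$ gives the owner of $v$ the colour opposite to $U(v)$. A group is \emph{refuted} if passing the colours of its vertices to their owners gives some hub both colours, or creates a violation.
A conjunction or literal is \emph{blocked} on a set of traces if there are at most $\nu$ refuted facts, such that every trace in the set that satisfies it also satisfies one of these facts. It stays blocked when the set shrinks or the plans are extended.
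No refuted fact is settled in a consistent state. So Lemma~\ref{lem:tame} gives:
\begin{equation}\label{eq:cover}
\begin{array}{l}
\text{a set containing at least half of the traces of a consistent state}\\
\text{is not covered by $w+1$ conjunctions that are blocked on it.}
\end{array}
\end{equation}

For Step 3 we need a simple form of the spread lemma~\cite{allowuzh21,lomemepizh22}.

\begin{lemma}\label{lem:spread}
Let $\mathcal{S}$ be a random set of at most $j$ vertices, where each outcome prescribes colours for its vertices. Suppose that $\Pr[S'\subseteq\mathcal{S}]\leq\theta^{|S'|}$ for all $S'$, and that $4r\theta j\leq1$. Then a uniform colouring agrees with some outcome, except with probability $2^{-r}$.
\end{lemma}
\begin{proof}
Change all prescriptions for one vertex to white. Conditioning on the other colours shows that this does not raise the probability of success. So we may assume that only white is prescribed.
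Let $Q$ contain each vertex independently with probability $1/(2r)$. The variable $\xi(Q)=\mathbb{E}_{\mathcal{S}}[(2r)^{|\mathcal{S}|}\mathbf{1}_{\mathcal{S}\subseteq Q}]$ has mean $1$. For an independent copy $\mathcal{S}'$,
\[
\mathbb{E}\,\xi^2=\mathbb{E}\,(2r)^{|\mathcal{S}\cap\mathcal{S}'|}\leq(1+2r\theta)^j\leq2.
\]
So $Q$ contains an outcome with probability at least $1/2$. Finally, $r$ independent copies of $Q$ can be coupled to lie inside the white set.
\qed\end{proof}

\begin{lemma}\label{lem:good}
There is a colouring $U$ with $s$ white and $t$ black such that the following hold, for every consistent state of level $i<\Lambda$ and every choice in Step~1.
\begin{enumerate}
\item If a conjunction $A$ is not blocked on $X_2$, then there is a consistent state of level $i+1$, with extended plans, whose traces lie in $X_2$ and satisfy $A$.
\item Every clause of $\varphi$ has a literal that is not blocked on $X_2$.
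\end{enumerate}
\end{lemma}
\begin{proof}
We define three kinds of tests. Each is specified by a world, suitably safe plans for its touched blocks, and the data listed below. Each fails with probability $2^{-\Omega(r)}$.

\emph{Core tests.}
Fix $A$, a core $T$, and a colouring $\gamma$ of $S$ that refutes no group of $T$ contained in $S$. For each piece from Lemma~\ref{lem:pieces}, we request colours for some junctions.

Consider first a host with an interior loose vertex. Its loose vertices lie in the star of a hub $h$, so their owners are among $h$ and its predecessors. By item 3 of that lemma, $\gamma$ induces a plan on these owners, and this plan has no violation. Repeatedly colour white each hub other than $\sigma$ whose predecessors are all white, and then colour the rest black. Since $H$ is layered, this respects the induced plan. The resulting total plan has no violation, and it gives $\tau$ the colour of its predecessor. Request its colours of $\sigma$ and $\tau$ for the two junctions, and adopt it as the plan of the host.

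In any other host, the loose vertices on the first arc have one colour under $\gamma$, again by item 3. If there are any, request this colour for the adjacent junction. Treat the last arc likewise.

By items 4 and 5, no junction receives two requests. Finally, extend the plans to the new coordinates. The piece \emph{succeeds} if its at most $6c$ requests are met and its newly determined vertices outside $S$ have their planned colours. By item 2, the requests of different pieces are met independently. By item 1, the remaining conditions are independent given the junction colours. So no piece succeeds with probability at most $(1-2^{-6c-160k^2})^{\Omega(r)}$.

\emph{Part tests.}
Fix a piece from Step 2, and condition on the junction colours. Extending the plans prescribes colours for the at most $4kB$ newly determined vertices of each part. The test asks that $U$ agrees with some part. Choose a part with probability proportional to its size. The parts cover at least half of the piece. So by Lemma~\ref{lem:tame}, Lemma~\ref{lem:spread} applies with $\theta=2q$ and $j=4kB$.

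\emph{Clause tests.}
Fix a clause of $\varphi$, and find $r$ pieces in turn. Remove from $X_2$ the traces that place a vertex newly determined in an earlier piece. By Lemma~\ref{lem:tame}, at least $|X_1|/4$ remain. Some literal of the clause holds for at least $|X_1|/(8N)$ of them. Take a piece of this set and extend the plans. The test asks that, in some piece, all newly determined vertices have their planned colours. Given the junction colours, these are $r$ independent trials with success probability at least $2^{-160k^2}$.

There are at most $3^{B^2}$ choices of plans and $2^B$ clauses. So the number of tests is $2^{O(B^2\log n)}=2^{o(r)}$. The landmarks $s$ and $t$ lie in different junctions, and thus have the desired colours with probability $1/4$. Fix a colouring with these colours that passes all tests.

For (1), suppose that every core of $A$ contains a refuted fact. Collect one from each core in a set $Y$. By~\eqref{eq:cores}, $|X_2[A,Y]|\leq\nu p|X_1|$. By the Gap Lemma, $X_2[A,Y]$ is then empty, and $A$ is blocked.
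So if $A$ is not blocked, some core $T$ contains no refuted fact. Take a successful piece for $\gamma=U|_S$. Its loose vertices have their planned colours by construction.
Let $(v,b)$ be a pin in $T$. The old plan of $b$ colours the owner of $v$. Otherwise $v$ would be interior, with no hub of its scope fixed in $b$. The pin would then have probability at most $\rho^4/n=p$ in $X_1$, and $T$ would be weak. As the pin is not refuted, $v$ has its planned colour too.
Thus the piece is a consistent state, and its part test yields the required state of level $i+1$.

For (2), the clause test yields a consistent state inside $X_2$, with extended plans, on which one literal of the clause is always true. By~\eqref{eq:cover}, this literal is not blocked.
\qed\end{proof}

\subsection{Descending the Search Tree}
\begin{proof}[of Theorem~\ref{thm:lift}]
Take $U$ from Lemma~\ref{lem:good}. Let $F$ contain the rules whose tails are white and whose head is black. Everything derived by $E\setminus F$ is white, so $F$ is a cut.
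For $e\in F$, the literal $\on{e}$ is blocked in every state. If $e$ contains no landmark, then its head and tails form a refuted group. Otherwise only one block $b$ can use $e$. Then the pin to $b$ of the vertex of $e$ other than the landmark is refuted.

Consider a search tree for $\varphi_F$. The \emph{cases} of the answer ``$C$ is true'' are the literals of $C$. The only case of ``$C$ is false'' is the conjunction of their complements. An answer is \emph{blocked} if all its cases are.
We maintain a node $y$ and a consistent state of level $i$, such that the opposite of each answer on the path to $y$ is blocked. We start at the root with the base. It suffices to show that, for $i<\Lambda$, we can pass to level $i+1$ and to a descendant that has at most a $1/B$ fraction of the leaves below $y$.

The nodes in the subtree of $y$ that have more than this fraction form a tree, the \emph{trunk}. It has fewer than $B$ ends, and so fewer than $B$ forks. Each trace selects an end by its answers at the forks. Take the most frequently selected end, and use the answers at its forks in Step 1. This gives $X_1$ and $X_2$.
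Follow the path from $y$ to this end. At a fork, the opposite answer holds nowhere on $X_2$, so it is blocked. Every other answer that departs from the path, including both answers at the end, leads out of the trunk. Call these answers \emph{exits}.

Some exit is not blocked on $X_2$. If the end is an inner node, then the at most $w+1$ cases of its two answers cover $X_2$, and~\eqref{eq:cover} applies. Suppose that the end is a leaf and all exits are blocked. Then all literals of the clause $C$ at this leaf are blocked. By Lemma~\ref{lem:good}, $C$ is not in $\varphi$. If $C$ is $\neg\on{e}$ with $e\in F$, then $\on{e}$ is blocked too. If $C$ was answered true, then the conjunction of the complements of its literals is blocked too. Both contradict~\eqref{eq:cover}.

Take the first exit that is not blocked, and apply Lemma~\ref{lem:good} to an unblocked case of it. In the new state, all earlier exits remain blocked, and the opposite of this exit holds nowhere. Move $y$ along the exit.
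\qed\end{proof}

\section{Refuting Reachability in SAT}\label{sec:reach}
It remains to choose the pattern. A path yields the result on reachability.

\begin{theorem}\label{thm:reach}
For every $w\geq1$ and $0<\varepsilon<1/w$, there are $\delta>0$ and explicit graphs $\Gamma$, with arbitrarily large numbers $m$ of edges, such that the following holds. For every encoding $\varphi$ of $\Gamma$ with at most $m^{1+1/w-\varepsilon}$ atoms and $2^{m^\delta}$ clauses, there is a cut $F$ such that every $w$-bounded refutation of $\varphi_F$ has length at least $m^{\delta\log m}$.
\end{theorem}
\begin{proof}
Let $H$ be a path of $B$ hubs. In the game with $\sigma$ white and $\tau$ black, keep an interval of uncoloured hubs. Answer white before it and black after it. For a hub inside the interval, answer so as to keep the larger side. There is no violation while the interval is non-empty, so $D\geq\lfloor\log(B-3)\rfloor$. As $B=m^{\Omega(1)}$, the claim follows from Theorem~\ref{thm:lift} and Lemma~\ref{lem:tree}.
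\qed\end{proof}

With two tails per rule the bound becomes exponential, and it tolerates a store of long clauses.

\begin{theorem}\label{thm:general}
For every $w\geq1$ and $0<\varepsilon<1/w$, there are $\delta>0$ and explicit systems $\Gamma$, with arbitrarily large numbers $m$ of rules, such that the following holds. For every encoding $\varphi$ of $\Gamma$ with at most $m^{1+1/w-\varepsilon}$ atoms and $2^{m^\delta}$ clauses, there is a cut $F$ such that every refutation of $\varphi_F$ that is $w$-bounded, or that holds at most $m^\delta$ long clauses, has length at least $2^{m^\delta}$.
\end{theorem}
\begin{proof}
Let $a=\lfloor\sqrt{B-2}\rfloor$. Let $H$ be the $a\times a$ grid, with arcs that increase one index, and with arcs from $\sigma$ to $(1,1)$ and from $(a,a)$ to $\tau$.
In the game, keep a black path from a \emph{tip} to $(a,a)$, such that the row and the column of the tip contain no white hub. Answer white for every hub off the path. If that hub lies in the row of the tip, move the tip backwards along its column to the next row without a white hub. Treat columns symmetrically.
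Every row or column that is left or skipped contains a white hub. So after $a-2$ queries, both indices of the tip are still at least $2$. The predecessors of the tip are not white, and every other black hub has a black predecessor. Hence $D\geq a-2=m^{\Omega(1)}$.

By Theorem~\ref{thm:lift}, search trees have $2^{m^{\Omega(1)}}$ leaves. Both claims follow from Lemma~\ref{lem:tree}, for small enough $\delta$.
\qed\end{proof}

For every fixed $w$, both theorems apply to all polynomial-size translations with $m^{1+o(1)}$ atoms, such as those based on binary level rankings.

We now turn to upper bounds. Writing ranks with $w$ digits interpolates between the known unary and binary rankings~\cite{bede94,jani11}. It shows that the exponent $1+1/w$ is exact.

\begin{theorem}\label{thm:upper}
For fixed $w$, every system has a polynomial-size encoding $\varphi$ with $O(m^{1+1/w})$ atoms such that, for every cut $F$, the formula $\varphi_F$ has a $w$-bounded refutation of polynomial length that holds $O(w)$ long clauses.
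\end{theorem}
\begin{proof}
Write ranks with $w$ digits in base $\lceil|V|^{1/w}\rceil$. Introduce an atom for each vertex, digit and digit value, and an atom $\sel{e}$ for each rule. Let $[v:i]$ be the conjunction of the $w$ atoms that spell rank $i$ for $v$. We use the following clauses.
\begin{enumerate}
\item Each digit of $t$ has a value.
\item For $v\neq s$ and each $i$, $[v:i]$ implies $\sel{e}$ for some rule $e$ with head $v$.
\item $\sel{e}$ implies $\on{e}$, and that each digit of each tail of $e$ has a value.
\item $\neg(\sel{e}\land[v:i]\land[u:j])$, for the head $v$ of $e$, each tail $u$, and all $j\geq i$.
\end{enumerate}
In a model, every vertex with a rank is derivable, by induction on the rank. Conversely, a derivation of $t$ gives a model: rank its vertices in order and select its rules.

Given $F$, derive a subclause of the short clause $\neg[v:i]$ for each underivable $v$, by increasing $i$. Assume $[v:i]$, and scan clause 2 for a selected rule $e$. If $e\in F$, there is a conflict. Otherwise $e$ has an underivable tail $u$. Scan its $w$ digit clauses to obtain some $[u:j]$. This conflicts with clause 4 or with an earlier short clause.
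These nested scans form a decision tree of polynomial size, and hence a tree-like derivation. Each scan holds a constant number of clauses beyond those of the scan inside it. Finally, scan the digits of $t$.
\qed\end{proof}

For $w=\lceil\log|V|\rceil$, the same construction has $O(m\log m)$ atoms, and its size and the length of its refutations remain polynomial. So Theorems~\ref{thm:reach} and~\ref{thm:general} become false if learning is unrestricted.

The order of the bound in Theorem~\ref{thm:reach} cannot be improved either.

\begin{theorem}
Every graph has an encoding $\varphi$ of size $O(m\log^2m)$ such that, for every cut $F$, the formula $\varphi_F$ has a tree-like refutation of length $m^{O(\log m)}$.
\end{theorem}
\begin{proof}
Round $m$ up to a power of two. A Bene\v{s} network~\cite{benes65} realises every permutation of this many wires with $O(\log m)$ layers of two-way switches. Let each wire carry a pair of vertices in binary. The input wire of an edge $e$ carries $e$ if $\sel{e}$ is true, and $(t,t)$ otherwise. Spare inputs carry $(t,t)$. Require that $\sel{e}$ implies $\on{e}$, and that the output pairs, in order, form a walk from $s$ to $t$. This is an encoding of the stated size.

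Given $F$, let $W$ be the set of vertices that remain reachable. Binary search along the outputs finds a violated clause, or a pair that leaves $W$. Trace that pair back through the switches. This ends at a violated clause of $\varphi_F$, because the only edges leaving $W$ are in $F$. We have read $O(\log^2m)$ atoms, so the decision tree has size $m^{O(\log m)}$.
\qed\end{proof}

\section{Related Work}
Lifschitz and Razborov~\cite{lifraz06} show, under a complexity assumption, that translations without new atoms are super-polynomial. Translations with new atoms go back to Ben-Eliyahu and Dechter~\cite{bede94}, and compact ones are given by Janhunen and Niemel\"a~\cite{jani11}. The proof complexity of ASP inference is studied in~\cite{gebsch06,jaoi08}.

Lower bounds that hold for all encodings of a constraint are due to Bessi\`ere et al.~\cite{bekanawa09} and to Gwynne and Kullmann~\cite{gwku14}. They rest on monotone circuit size. For that reason they give no super-polynomial bound for reachability, in line with the corrigendum in~\cite{drwa13}. Gwynne and Kullmann point out that stronger bounded inference can permit smaller encodings, but that the saving is invisible at the level of polynomial size. Our results determine the saving in atoms, for reachability under size-bounded learning.

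Tree-like and general resolution have been separated on specific pebbling formulas~\cite{beimwi04}, and trees that query bounded conjunctions are studied in~\cite{esgame04}. Recently, de Rezende et al.~\cite{reenghri26} proved super-polynomial bounds for tree-like semantic proofs with small lines, on clique formulas. Our constraints become easy after adding polynomially many atoms, so our argument has to depend on their precise number.

Several of our tools are borrowed. Lifting a query game follows Raz and McKenzie~\cite{ramc99}, and the path game underlies the bound of Karchmer and Wigderson~\cite{kawi90}. Density and its restoration come from~\cite{golomewazu16,gopiwa20}. Cores adapt the sunflower step in Razborov's method of approximations~\cite{razborov85}. The use of spread families in lifting, including the reduction to one colour, is from~\cite{lomemepizh22}. The binary search in Lemma~\ref{lem:tree} is a known link between space and tree size (cf.~\cite{para22}). The degree conditions on ledgers are modelled on the container method~\cite{bamosa15,sath15}, and for $w=1$ the Gap Lemma is reminiscent of the size--width argument~\cite{bewi01}.

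\section{Conclusions}
We have determined the exponent of the number of atoms at which a SAT solver that learns clauses of at most $w$ literals can reproduce a conflict of WFN in polynomially many steps. For fixed $w$ and polynomial-size encodings, it is $1+1/w$. Below this exponent, reachability can require quasi-polynomial refutations, and recursion with two body atoms can require exponential ones. A translation of almost linear size therefore has to rely on learned clauses of unbounded length.

Our bounds are worst-case, and the constant $\delta$ is very small. We do not know how many long clauses must be held to make reachability easy below the threshold, nor the exact trade-off when $w$ grows with $m$.

\end{document}
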